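\documentclass[11pt,journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\ex}{{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\as}{\alpha_{\mathrm{S}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defs}{Definition}

\begin{document}

\title{Separating Synchronization from Decoding Costs at Most Half the
Asynchronism Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study asynchronous communication over a discrete memoryless channel, with
rate measured against the receiver's expected reaction delay. Training is known
to lose, in general, the whole asynchronism exponent as the rate $R$ approaches
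the capacity $C$. We find the optimal exponent of schemes whose synchronizer
may rely on the composition of the data, but must tolerate a shuffling of the
data symbols. For $0<R\leq C$, it is at least a fraction $\max\{1/2,1-R/C\}$ of
the unrestricted optimum. Channels with growing alphabets show that this
fraction is the best possible for every value of $R/C$.
\end{abstract}

\section{Model and Review of Known Bounds}

Our setting is the one introduced by Tchamkerten, Chandar, and Wornell
\cite{TCW}, in the form used in their study of training \cite{CTW}.

A discrete memoryless channel $Q$ has finite alphabets $\cX$ and $\cY$,
synchronous capacity $C>0$, and a given idle input $\star\in\cX$. We write
$Q_x$ for $Q(\cdot|x)$ and discard outputs that no input can produce. One of
$M\geq2$ equiprobable messages is mapped to a codeword $c^N(m)\in\cX^N$. This
codeword enters the channel at times $\nu,\ldots,\nu+N-1$, and the input is
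$\star$ at all other times. The starting time $\nu$ is uniform on
$\{1,\ldots,A\}$ and independent of the message.

The receiver knows $A$ but not $\nu$. At a possibly randomized stopping time
$\tau\leq A+N-1$ of the outputs $Y_1,Y_2,\ldots$, it declares a message $\phi$.
The error probability $\pr(\cE)$ and the reaction delay
$$\Delta\triangleq\ex(\tau-\nu)^+$$
are both averaged over the message and over $\nu$.

\begin{defs}[Asynchronism exponent]
An $(R,\alpha)$ coding scheme is a sequence of codes and asynchronism levels,
indexed by $N$, for which $\pr(\cE)\to0$ and
$$\liminf_{N\to\infty}\frac{\ln M}{\Delta}\geq R,\qquad
\liminf_{N\to\infty}\frac{\ln A}{N}\geq\alpha .$$
The supremum of the $\alpha$ for which such a scheme exists is denoted
$\alpha(R)$, or $\alpha(R,Q)$.
\end{defs}

Two quantities limit this exponent. The first is the largest Chernoff
information between an input and the noise,\footnote{Notation for divergences
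and types follows \cite{CK}. In particular, $D(W\|Q|P)=\sum_xP(x)D(W_x\|Q_x)$,
and $(PW)_\cY$ is the output distribution of the channel $W$ under input $P$.}
\begin{equation}\label{chi}
\chi\triangleq\max_P\min_W\max\{D(W\|Q|P),D(W\|Q_\star|P)\}.
\end{equation}
It is positive, and we assume that it is finite.\footnote{Otherwise some input
is never confused with noise. A one-letter preamble then reveals $\nu$, and
every exponent is achievable with synchronization done separately.} For the
second, let $I(P)$ be the mutual information across $Q$ under input $P$, and let
$$D_\star(P)\triangleq D((PQ)_\cY\|Q_\star).$$
We set
$$d(R)\triangleq\max_{P:\,I(P)\geq R}D_\star(P)$$
if $Q_\star$ has full support, and $d(R)\triangleq\infty$ otherwise.

\begin{thm}[\cite{CTW,TCW2,TCW3}]\label{known}
For $0<R\leq C$,
\begin{equation}\label{upper}
\alpha(R)\leq\min\{d(R),\chi\},
\end{equation}
and $\alpha(R)$ is at least
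\begin{equation}\label{oldlower}
\max_{P:\,I(P)\geq R}\min_V\max\{D(V\|(PQ)_\cY),D(V\|Q_\star)\}.
\end{equation}
A training-based scheme, in the sense of \cite[Definition 3]{CTW}, satisfies
\begin{equation}\label{training}
\alpha\leq(1-R/C)\chi .
\end{equation}
\end{thm}

Inequality \eqref{upper} is a simplified, weaker form of
\cite[Theorem 3]{TCW3}. That theorem is stated for the maximum over messages of
error and delay, so we rederive \eqref{upper} for averages below. Our proofs use
no other part of Theorem~\ref{known}.

At $R=C$, the bound \eqref{oldlower} is in general positive while
\eqref{training} is zero. This is the suboptimality of training established in
\cite{CTW}. It leaves open how much of the loss is due to keeping the
synchronizer apart from the decoder, and how much to showing the synchronizer
only a preamble.

Other results bear on this question. When $Q_\star$ lacks full support,
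$\alpha(R)=\chi$ \cite{TCW3}. When rate is measured against $N$ rather than
$\Delta$, a rare missed codeword is harmless and the optimal exponent is $d(R)$
\cite{CTT,Pol}. For a slotted model, Wang, Chandar, Chung, and Wornell
\cite{WCCW} bound the miss and false-alarm exponents, and improve on training
with detectors that use statistics of the data. Weinberger and Merhav \cite{WM}
find the random coding exponents of the optimal detector, which consults the
codebook. Oberm\"uller \emph{et al.} \cite{OCRB} compare the two kinds of
detector at short blocklengths on the binary-input Gaussian channel. We know of
no earlier comparison that holds for all channels, nor of bounds that determine
$\alpha(R)$ within a universal factor.

\section{Separated Schemes}

Consider a receiver built from two modules. A synchronizer finds the codeword,
and an ordinary decoder then reads it. The synchronizer knows the frame format,
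that is, the pilot symbols and the composition of each data field. It does not
know which words of that format are codewords. Such a synchronizer still works
if the symbols are rearranged within each field, and we take this property as
the definition.

\begin{defs}\label{sep}
A coding scheme is \emph{separated} if, for each $N$, there is a partition of
$\{1,\ldots,N\}$ into \emph{fields} such that
\begin{itemize}
\item[i.] the number of fields is $o(N)$;
\item[ii.] if the symbols of the sent codeword are shuffled by a uniformly
random permutation that preserves each field, and the stopping rule is left
unchanged, then the average reaction delay $\tilde\Delta$ is at most $e^{o(N)}$.
\end{itemize}
The supremum of the exponents achieved at rate $R$ by separated schemes is
denoted $\as(R)$, or $\as(R,Q)$.
\end{defs}

Condition i.\ is needed because every scheme would qualify with $N$ fields of one
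position each. Fields need not be intervals, so pilots may be scattered through
the frame. Condition ii.\ is deliberately weak. The shuffled word need not be
decodable, and its delay need only be subexponential. Our converse holds under
this weak requirement. The schemes we construct are separated in a much
stronger sense: the synchronizer uses only the frame format, works for every
word of that format, and finds $\nu$ exactly with probability tending to one.

Let $\cW$ be the set of channels $W$ such that $W(y|x)=0$ whenever
$Q(y|x)Q_\star(y)=0$. It is nonempty because $\chi<\infty$. For $s\in[0,1]$,
define
\begin{align*}
E_s(P)\triangleq\min_{W\in\cW}\big\{&sD(W\|Q|P)\\
&+(1-s)D((PW)_\cY\|Q_\star)\big\},
\end{align*}
a continuous function of $(s,P)$. Let $1_x$ be the point mass at $x$, and let
$e_s\triangleq\max_xE_s(1_x)$. A \emph{profile} $\Lambda$ is a finite list of
input distributions $P_u$, its atoms, with weights $\lambda_u$ summing to one.
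We write $I(\Lambda)=\sum_u\lambda_uI(P_u)$, and likewise $D_\star(\Lambda)$ and
$E_s(\Lambda)$.

\begin{thm}\label{exact}
Let $0<R\leq C$. If $Q_\star$ has full support, then
\begin{equation}\label{formula}
\as(R)=\max\min\{\delta D_\star(\Lambda),\,\delta E_s(\Lambda)+(1-\delta)e_s\},
\end{equation}
where the maximum is over $\delta,s\in[0,1]$ and over profiles with
$I(\Lambda)\geq R$. Three atoms suffice. If $Q_\star$ does not have full
support, then $\as(R)=\chi$.
\end{thm}

\begin{cor}\label{half}
For $0<R\leq C$,
\begin{equation}\label{sandwich}
\frac{d(R)\,\chi}{d(R)+\chi}\leq\as(R)\leq\alpha(R)\leq\min\{d(R),\chi\},
\end{equation}
where the left side is read as $\chi$ if $d(R)=\infty$. Moreover,
\begin{equation}\label{ratio}
\as(R)\geq\max\Big\{\frac12,\,1-\frac RC\Big\}\,\alpha(R).
\end{equation}
\end{cor}

Our main result is that \eqref{ratio} is sharp at every fraction of capacity.

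\begin{thm}\label{sharp}
For every $\rho\in(0,1]$,
$$\inf_Q\frac{\as(\rho C(Q),Q)}{\alpha(\rho C(Q),Q)}
=\max\Big\{\frac12,\,1-\rho\Big\},$$
where the infimum is over channels, with arbitrary finite alphabets, for which
the denominator is positive and finite. The value is the same if $Q_\star$ is
required to have full support.
\end{thm}

We will use four elementary facts:
\begin{align}
I(P)+D_\star(P)&=\textstyle\sum_xP(x)D_\star(1_x),\label{f1}\\
E_s(P)&\leq\textstyle\sum_xP(x)E_s(1_x)\leq e_s,\label{f2}\\
E_s(1_x)&\leq D_\star(1_x),\label{f3}\\
\chi&=\textstyle\max_se_s.\label{f4}
\end{align}
The first is the chain rule, and the second is convexity of the divergence. For
the third, take $W_x=Q_x$ when the right side is finite. For the fourth,
restrict the minimum in \eqref{chi} to $\cW$ and apply the minimax theorem.

\begin{IEEEproof}[Proof of Corollary~\ref{half}]
If $Q_\star$ lacks full support, then $\as(R)=\alpha(R)=\chi$ by
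Theorem~\ref{exact} and \eqref{upper}. Otherwise, use \eqref{f4} to choose $s$
and $x$ with $E_s(1_x)=e_s=\chi$.

In \eqref{formula}, take a single atom attaining $d(R)$ and take
$\delta=\chi/(d(R)+\chi)$. Since $E_s\geq0$, this gives the left inequality of
\eqref{sandwich}. The right one is \eqref{upper}. The two ends of
\eqref{sandwich} differ by a factor of at most two.

Next take $\delta=1$, with weight $R/C$ on a capacity-achieving distribution and
weight $1-R/C$ on $1_x$. By \eqref{f3}, both terms in \eqref{formula} are at
least $(1-R/C)\chi$, which is at least $(1-R/C)\alpha(R)$.
\end{IEEEproof}

Up to half of capacity, then, the worst-case guarantee of separated schemes is
the fraction $1-R/C$ that appears in the training bound \eqref{training}. Beyond
that point the training bound continues down to zero, while the guarantee stays
at one half. Letting the synchronizer use the code can nearly double the
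exponent, and can never do more.

The corollary also determines $\alpha(R)$ within a factor of two, which
\eqref{upper} and \eqref{oldlower} do not. On a binary symmetric channel with
crossover probability $p$ and $\star=0$, the choice $V=Q_\star$ shows that
\eqref{oldlower} is at most $\ln2$ at $R=C$. Here
$d(C)=\chi=-\frac12\ln(4p(1-p))$, so \eqref{sandwich} gives
$$\alpha(C)\geq-\tfrac14\ln(4p(1-p)),$$
which is unbounded as $p\to0$.

\subsection*{Proof of Theorem~\ref{exact}: Achievability}

The frame consists of a short marker, the data, and a trailer common to all
messages. The synchronizer nearly always detects the frame from the data. It
waits for the trailer only when the data look like noise, so the trailer
protects against a miss at negligible cost in expected delay. The individual
ingredients have precedents. A common suffix is used in \cite{TCW3} for noise
without full support, detection from output statistics appears in
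\cite{WCCW,Pol}, and markers that are far from their shifts are used in
\cite{CTW0}.

We start with the marker. Fix an input $a$ with $Q_a\neq Q_\star$, let
$r=\lceil N^{1/3}\rceil$, and let
$$w=a^r(\star^{r-1}a)^r,$$
a word of length $\ell=r+r^2=o(N)$. The next lemma turns a rough alarm into a
complete receiver. The subscripts in $\pr_{m,k}$ indicate that message $m$ is
sent at time $\nu=k$.

\begin{lem}\label{alarm}
Let $A\geq N$. Suppose that every codeword begins with $w$, followed by
$n\leq N-2\ell$ symbols from a synchronous code with vanishing error
probability. Suppose that a stopping time $\sigma$ satisfies, uniformly in $m$
and $k$,
\begin{align}
\pr_{m,k}(\sigma<k)&=o(1),\label{a1}\\
\pr_{m,k}(\sigma\geq k+\ell+n)&=o(1),\label{a2}\\
\pr_{m,k}(\sigma\geq k+N)&=o(1/A).\label{a3}
\end{align}
Then there is a receiver with $\pr(\cE)\to0$ and $\Delta\leq n+o(N)$. Its
stopping rule depends on the codebook only through $\sigma$.
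\end{lem}

\begin{IEEEproof}
For $1\leq j\leq\ell$, let $w^{(j)}$ consist of the first $\ell$ symbols of
$\star^jw$. It differs from $w$ in at least $r$ places: in positions
$1,\ldots,r$ if $j\geq r$, and in positions $2r,3r,\ldots,(r+1)r$ if $j<r$.

Call a time $t\geq1$ \emph{marked} if $Y_t^{t+\ell-1}$ is strictly more likely
under input $w$ than under each $w^{(j)}$. Let
$z=\sum_y\sqrt{Q_a(y)Q_\star(y)}<1$. By the Bhattacharyya bound, $k$ is unmarked
with probability at most $\ell z^r$. A given $t<k$ is marked with probability at
most $z^r$, because the input in its window is one of the $w^{(j)}$.

Let $\hat\nu$ be the first marked time in $\{\sigma-N+1,\ldots,\sigma\}$, or
$\sigma$ if there is none. It is known at time $\sigma+\ell-1$. Stop at
$$\tau=\max\{\sigma,\hat\nu+n\}+\ell-1,$$
or at $A+N-1$ if that comes first. Apply the synchronous decoder to the $n$
outputs starting at $\hat\nu+\ell$.

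By \eqref{a1}, \eqref{a2}, and $(N+\ell)z^r\to0$, with probability $1-o(1)$ we
have $\hat\nu=k$ and
$$k+\ell+n-1\leq\tau<k+2\ell+n.$$
Hence $\pr(\cE)\to0$. The delay is below $2N$ whenever $\sigma<k+N$, and is
always below $A+N$. By \eqref{a3},
$$\Delta\leq n+2\ell+2N\,o(1)+(A+N)\,o(1/A),$$
which is $n+o(N)$.
\end{IEEEproof}

Fix $s\in[0,1]$, $\delta\in(0,1)$, and a profile with atoms $P_1,\ldots,P_J$,
positive weights, and $I(\Lambda)\geq R$. Take
\begin{equation}\label{beta}
0<\alpha<\beta<\min\{\delta D_\star(\Lambda),\delta E_s(\Lambda)+(1-\delta)e_s\}
\end{equation}
and $A=\lceil e^{\alpha N}\rceil$. If the minimum is zero there is nothing to
prove.

After the marker, place $J$ fields of lengths
$n_u=\lfloor\delta\lambda_uN\rfloor$, and let $n$ be their total length. Field
$u$ carries a constant-composition code whose composition $P_{u,N}$ tends to
$P_u$, whose rate tends to $I(P_u)$, and whose error probability vanishes
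\cite{CK}. The last $n_0=N-\ell-n$ positions form field $0$, the trailer. It
repeats a letter $x$ with $E_s(1_x)=e_s$, and we put $P_{0,N}=1_x$.

For $1\leq t\leq A$, let $\hat V_{u,t}$ be the type of the outputs in the
positions that field $u$ would occupy if $\nu=t$. Define
\begin{align*}
S_t&=\textstyle\sum_{u=1}^Jn_uD(\hat V_{u,t}\|Q_\star),\\
S_t'&=S_t+n_0D(\hat V_{0,t}\|Q_\star).
\end{align*}
Raise an alarm at time $t+\ell+n-1$ if $S_t\geq\beta N$, and at time $t+N-1$ if
$S_t'\geq\beta N$. Let $\sigma$ be the time of the first alarm.

An alarm before time $k$ is caused by noise alone. By the method of types, its
probability is at most
$$2A(N+1)^{(J+1)|\cY|}e^{-\beta N},$$
which gives \eqref{a1}. By the law of large numbers, $S_k/N$ tends to
$\delta D_\star(\Lambda)>\beta$ in probability, which gives \eqref{a2}.

For \eqref{a3}, consider an output of positive probability with $S_k'<\beta N$.
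Its conditional types $W_0,\ldots,W_J$ given the codeword can be taken in $\cW$.
Let $F=\sum_{u=0}^Jn_uD(W_u\|Q|P_{u,N})$. For large $N$,
$$sF+(1-s)S_k'\geq\sum_{u=0}^Jn_uE_s(P_{u,N})>\beta N,$$
so $F>\beta N$. This list of conditional types has probability at most $e^{-F}$,
and there are polynomially many lists. Thus \eqref{a3} holds.

Lemma~\ref{alarm} now gives a scheme of rate $I(\Lambda)\geq R$ and exponent
$\alpha$. The three estimates used only the marker and the composition of each
field. The delay bound therefore survives shuffling, with each marker position
counted as its own field, and the scheme is separated. The values
$\delta\in\{0,1\}$ follow by continuity.

Finally, suppose that $Q_\star$ lacks full support. Choose the marker letter $a$
so that it can produce an output that noise cannot, and raise an additional
alarm whenever such an output appears. This leaves \eqref{a1} and \eqref{a3}
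intact, and the marker alone now ensures \eqref{a2}. The first term of the
minimum in \eqref{beta} is no longer needed. Taking a capacity-achieving atom,
the best $s$, and small $\delta$ gives $\as(R)\geq\chi$.
\hfill\IEEEQEDclosed

\subsection*{Proof of Theorem~\ref{exact}: Converse}

Consider an $(R,\alpha)$ coding scheme with $R,\alpha>0$, not yet assumed
separated. Let $\pr_\star$ denote the law under which all outputs are noise and
are independent of $\nu$.

A decision made before time $\nu$ is wrong with probability at least $1/2$.
Hence
\begin{equation}\label{early}
\tfrac14\pr_\star(\tau\leq3A/4)\leq\pr(\tau<\nu)\leq2\pr(\cE).
\end{equation}
Also, $1-\pr(\cE)\leq|\cX|^N/M$, so $\ln M=O(N)$ and $\Delta=O(N)$.

For a distribution $\mu$ on $\cY^N$, let $\Delta(\mu)$ be the reaction delay when
the $N$ outputs starting at $\nu$ have law $\mu$ and the others are independent
noise. Define the overlap
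$$p(\mu)\triangleq\sum_{y^N}\min\{\mu(y^N),Q_\star^N(y^N)\}.$$
The first lemma expresses an idea from the converses in \cite{CTW,TCW3}: a
receiver cannot react to patterns that noise produces many times. We need it for
laws $\mu$ that are not products.

\begin{lem}\label{miss}
Let $B=\lfloor A/4\rfloor$. For all large $N$ and every $\mu$,
$$B\,p(\mu)\leq32N+4\Delta(\mu).$$
\end{lem}

\begin{IEEEproof}
Write $p=p(\mu)$ and assume $Bp\geq32N$. On the support of $Q_\star^N$, let
$f=\min\{\mu,Q_\star^N\}/(pQ_\star^N)$, and let
$$Z=\frac1B\sum_{k=1}^Bf(Y_k^{k+N-1}).$$
Under $\pr_\star$, each summand has mean $1$ and lies in $[0,1/p]$, so its
variance is at most $1/p$. Summands with disjoint windows are independent.
Therefore $Z$ has variance at most $2N/(Bp)\leq1/16$, and
$\ex_\star|Z-1|\leq1/4$.

If $\nu\leq B$ and $\tau>3A/4$, the delay is at least $A/2$. Since
$\mu\geq pfQ_\star^N$,
\begin{align*}
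\Delta(\mu)&\geq\frac{Bp}{2}\,\ex_\star\big[Z\,\mathbf{1}\{\tau>3A/4\}\big]\\
&\geq\frac{Bp}{2}\Big(\pr_\star(\tau>3A/4)-\frac14\Big).
\end{align*}
By \eqref{early}, this is at least $Bp/4$ for large $N$.
\end{IEEEproof}

Now take a partition of $\{1,\ldots,N\}$ into $K=o(N)$ fields, and split each
field into at most two \emph{cells}, of sizes $n_u$. By concavity of the
logarithm,
\begin{equation}\label{count}
\sum_u\ln(n_u+1)\leq2K\ln\Big(1+\frac N{2K}\Big)=o(N).
\end{equation}
For a word $c\in\cX^N$, let $\mu_c$ be the output law when $c$ is shuffled within
the fields and then sent.

\begin{lem}\label{overlap}
If $c$ has composition $P_u$ on cell $u$, then
$$-\ln p(\mu_c)\leq\max_{s\in[0,1]}\sum_un_uE_s(P_u)+o(N),$$
uniformly in $c$.
\end{lem}

\begin{IEEEproof}
Call the maximum $F$. By the minimax theorem, there are $W_u\in\cW$ such that
\begin{align*}
\textstyle\sum_un_uD(W_u\|Q|P_u)&\leq F,\\
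\textstyle\sum_un_uD((P_uW_u)_\cY\|Q_\star)&\leq F.
\end{align*}
Round each number $n_uP_u(x)W_u(y|x)$ up or down to an integer, preserving the
sums over $y$. This makes $W_u$ a conditional type, keeps it in $\cW$, and moves
the joint distribution $P_uW_u$ by at most $|\cX||\cY|/n_u$ in $L_1$ norm.

Both divergences are bounded, uniformly continuous functions of the joint
distribution when $W_u\in\cW$. Cells with $n_u<\sqrt{N/K}$ cover at most
$2\sqrt{NK}=o(N)$ positions. The rounding therefore changes each of the two sums
by $o(N)$.

Let $\cT'$ be the set of outputs that have type $(P_uW_u)_\cY$ on every cell $u$.
By \cite[Lemma 2.6]{CK} and \eqref{count}, both $Q^N(\cT'|c)$ and
$Q_\star^N(\cT')$ are at least $e^{-F-o(N)}$. The set $\cT'$ lies in a single
orbit $\cT$ of the field-preserving permutations. Both $\mu_c$ and $Q_\star^N$
are constant on $\cT$, and $\mu_c(\cT)=Q^N(\cT|c)$. Hence
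$$p(\mu_c)\geq\min\{Q^N(\cT|c),Q_\star^N(\cT)\}\geq e^{-F-o(N)},$$
as required.
\end{IEEEproof}

These lemmas already give $\alpha\leq\chi$ for every scheme. Choose a codeword
whose delay is at most $\Delta=O(N)$, and group its positions by letter.
Shuffling within these groups has no effect, so the lemmas together with
\eqref{f2} and \eqref{f4} yield $\ln A\leq N\chi+o(N)$. This settles the case in
which $Q_\star$ lacks full support. From now on $Q_\star$ has full support and the
scheme is separated.

We first select a large set of well-behaved messages. Choose
$\varepsilon=\varepsilon_N\to0$ with $\varepsilon\geq N^{-1/4}$ and
$\pr(\cE)=o(\varepsilon)$. Set
$$h=\lfloor(1+\varepsilon)\Delta\rfloor+1,\qquad n=\min\{h,N\},$$
and define the disjoint events
$$\cG_m=\{\phi=m,\ \nu\leq\tau<\nu+h\}.$$
Write $\pr_m$ for the law given message $m$. By Markov's inequality and
\eqref{early}, for large $N$,
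$$\frac1M\sum_m\pr_m(\cG_m)\geq\frac{\varepsilon}{1+\varepsilon}-3\pr(\cE)
\geq\frac\varepsilon2.$$
So at least a fraction $\varepsilon/4$ of the messages have
$\pr_m(\cG_m)\geq\varepsilon/4$. At most a fraction $\varepsilon/8$ have
$\Delta(\mu_{c^N(m)})>8\tilde\Delta/\varepsilon$.

Split each field into its parts inside and outside $\{1,\ldots,n\}$, and use
these as cells. By \eqref{count}, there are $e^{o(N)}$ possible lists of cell
compositions. We thus obtain a nonempty set $\cM$ of messages with common cell
compositions $P_u$, such that
\begin{equation}\label{good}
\pr_m(\cG_m)\geq\varepsilon/4,\qquad\Delta(\mu_{c^N(m)})\leq e^{o(N)}
\end{equation}
for all $m\in\cM$, and
\begin{equation}\label{size}
\ln|\cM|\geq\ln M-o(N)\geq Rn-o(N).
\end{equation}
Let $\Lambda_N$ be the profile that gives weight $n_u/n$ to $P_u$ for each cell
inside $\{1,\ldots,n\}$.

Next we apply the change of measure familiar from synchronous converses (see,
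e.g., \cite{PPV}). For a distribution $V$ on $\cY^n$, let $\pr_V$ be the law
under which the $n$ outputs starting at $\nu$ have law $V$ and all others are
noise. Apart from the receiver's randomization, $\cG_m$ depends only on $\nu$
and $Y_1^{\nu+h-1}$. On these variables, the log-likelihood ratio of $\pr_m$ to
$\pr_V$ is
$$\xi=\ln\frac{Q^n(Y_\nu^{\nu+n-1}|c^n(m))}{V(Y_\nu^{\nu+n-1})},$$
where $c^n(m)$ is the length-$n$ prefix of the codeword. For any $\theta$,
\begin{equation}\label{com}
\pr_m(\cG_m)\leq\pr_m(\xi>\theta)+e^\theta\,\pr_V(\cG_m).
\end{equation}

We use two product distributions $V$. The first has marginal $(P_uQ)_\cY$ on
cell $u$, and gives $\ex_m\xi=nI(\Lambda_N)$. The second is $Q_\star^n$, and gives
$\ex_m\xi=nI(\Lambda_N)+nD_\star(\Lambda_N)$. In both cases $\xi$ is a sum of
independent terms with total variance $O(N)$.\footnote{For the first choice,
cell $u$ contributes at most $n_u$ times the second moment of the information
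density under $P_u$. This moment is bounded uniformly in $P_u$, because
$t\ln^2t$ is bounded on $(0,1]$. For the second choice, the terms are bounded.}
Take $\theta=\ex_m\xi+N^{3/4}$, which is the same for all $m\in\cM$. By
Chebyshev's inequality, $\pr_m(\xi>\theta)=O(N^{-1/2})=o(\varepsilon)$. Summing
\eqref{com} over $\cM$ gives
$$\frac\varepsilon8|\cM|\leq e^\theta\,\pr_V(\nu\leq\tau<\nu+h).$$
For the first choice, bound the last probability by one. For the second, $\tau$
is independent of $\nu$, so this probability is at most $h/A$, where $h=O(N)$.
With \eqref{size}, we obtain
\begin{align}
Rn&\leq nI(\Lambda_N)+o(N),\label{c1}\\
\ln A&\leq n\big(I(\Lambda_N)+D_\star(\Lambda_N)-R\big)+o(N).\label{c2}
\end{align}

Separation enters through the second part of \eqref{good}. Apply
Lemmas~\ref{miss} and~\ref{overlap} to any codeword from $\cM$, and use
\eqref{f2} on the cells outside $\{1,\ldots,n\}$. For some $s_N\in[0,1]$,
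\begin{equation}\label{c3}
\ln A\leq nE_{s_N}(\Lambda_N)+(N-n)e_{s_N}+o(N).
\end{equation}

It remains to pass to the limit. For fixed $s$, the map
$P\mapsto(I(P),D_\star(P),E_s(P))$ has a compact connected range in
$\mathbb{R}^3$. By the Fenchel--Carath\'eodory theorem, any profile can be
replaced by one with three atoms and the same three averages. In particular,
three atoms suffice in \eqref{formula} and the maximum is attained. Reduce each
$\Lambda_N$ in this way, and take a subsequence along which
$(n/N,s_N,\Lambda_N)\to(\delta,s,\Lambda)$. Then \eqref{c2} and \eqref{c3} become
\begin{align}
\alpha&\leq\delta\big(I(\Lambda)+D_\star(\Lambda)-R\big),\label{l1}\\
\alpha&\leq\delta E_s(\Lambda)+(1-\delta)e_s.\label{l2}
\end{align}
By \eqref{l1} we have $\delta>0$, so \eqref{c1} gives $I(\Lambda)\geq R$.

We now trade any excess of $I(\Lambda)$ over $R$ for pilots. Let $\Lambda^\circ$
give weight $\sum_u\lambda_uP_u(x)$ to each point mass $1_x$. Let $\Lambda'$ be
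the mixture of $\Lambda$ and $\Lambda^\circ$ in which $\Lambda$ has weight
$R/I(\Lambda)$. Then $I(\Lambda')=R$, and by \eqref{f1} and \eqref{f2},
\begin{align*}
D_\star(\Lambda')&=I(\Lambda)+D_\star(\Lambda)-R,\\
E_s(\Lambda')&\geq E_s(\Lambda).
\end{align*}
Substituting into \eqref{l1} and \eqref{l2} shows that $\alpha$ is at most the
right side of \eqref{formula}. This proves Theorem~\ref{exact}.

To complete the derivation of \eqref{upper}, note that \eqref{c1} and \eqref{c2}
do not use separation. For an arbitrary scheme, run the same argument with a
single field and without the selection on shuffled delay. It gives
$$\alpha\leq I(P)+D_\star(P)-R$$
for some $P$ with $I(P)\geq R$. Move $P$ along a line toward the point mass that
maximizes $D_\star(1_x)$, until $I(P)=R$. By \eqref{f1}, the right side does not
decrease. Hence $\alpha\leq d(R)$.
\hfill\IEEEQEDclosed

\subsection*{Proof of Theorem~\ref{sharp}}

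Fix $\rho\in(0,1]$ and let $\kappa=\max\{1/2,1-\rho\}$. By
Corollary~\ref{half}, it suffices to construct channels whose ratio approaches
$\kappa$.

The idea is to send data through a channel that erases most symbols, against
noise that is almost never erased. A codeword is then usually recognized by its
erasures. Occasionally nothing is erased, and this happens far too often to be
ignored on the scale $1/A$. A synchronizer that knows the code has no trouble in
that event, since it sees an entire codeword. A synchronizer that knows only
the composition sees what looks like noise. For $\rho<1$ we add noiseless letters
that raise the capacity but do little for detection.

Let $q$ be a large integer, and set
$$L=\ln q,\qquad\gamma=L^{-1/2}.$$
Order notation now refers to $q\to\infty$, with constants that depend only on
$\rho$. Take disjoint sets $\cX_1$ and $\cX_2$ of sizes $q$ and $q'$, where
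$$q'=\begin{cases}\lfloor e^{\sqrt L/\rho}/3\rfloor&\text{if }\rho<1,\\
0&\text{if }\rho=1.\end{cases}$$
The input alphabet is $\cX_1\cup\cX_2\cup\{\star\}$, and the output alphabet is
$\cX_1\cup\cX_2\cup\{\mathsf e\}$. The transitions are as follows.
\begin{itemize}
\item A letter of $\cX_1$ is received intact with probability $\gamma$, and as
the erasure $\mathsf e$ otherwise.
\item A letter of $\cX_2$ is always received intact.
\item If $\rho=1$, then $Q_\star$ is uniform on $\cX_1\cup\{\mathsf e\}$. If
$\rho<1$, it is the equal mixture of that distribution and the uniform
distribution on $\cX_2$.
\end{itemize}
In both cases $Q_\star$ has full support.

We first locate the rate $R=\rho C$. For an input $X$ with distribution $P$, let
$$b=P(\cX_2),\qquad g=P(\cX_1)\,H(X|X\in\cX_1)/L,$$
so that $0\leq g\leq1-b$. Conditioning on which of $\cX_1$, $\cX_2$, $\{\star\}$
contains $X$ gives
\begin{equation}\label{x1}
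I(P)\leq\ln3+g\sqrt L+b\ln q',
\end{equation}
where the last term is absent if $\rho=1$.

If $\rho<1$, then $\ln q'\geq\sqrt L$ for large $q$, and so
$\ln q'\leq C\leq\ln(3q')$. If $\rho=1$, let $V$ be the output distribution under
the uniform input on $\cX_1$. Then $D(Q_x\|V)=\sqrt L$ for $x\in\cX_1$, while
$D(Q_\star\|V)\leq\ln(1/\gamma)<\sqrt L$. Hence $C=\sqrt L$. In both cases,
\begin{equation}\label{x2}
\sqrt L-O(1)\leq R\leq\sqrt L.
\end{equation}

Second, we bound $\alpha(R)$ from below. The erasure channel on $\cX_1$ has
capacity $\gamma L=\sqrt L\geq R$. Take codes for it of length $n=N-2\ell$, with
rate tending to $R$ and vanishing error probability. Precede each word by the
marker and follow it by $\ell$ idle symbols. Raise an alarm whenever the last $n$
outputs can be obtained from some word of the code by erasures.

This alarm never misses, so the probabilities in \eqref{a2} and \eqref{a3} are
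zero. Noise triggers it at a given time with probability at most $M(2/q)^n$.
Thus \eqref{a1} holds for $A=\lceil e^{\alpha N}\rceil$ whenever
$0<\alpha<L-\ln2-R$. By Lemma~\ref{alarm},
\begin{equation}\label{x3}
\alpha(R)\geq L-\sqrt L-\ln2.
\end{equation}

Third, we bound each term of \eqref{formula} from above. The quantity
$-\ln Q_\star(y)$ is $L+O(1)$ on $\cX_1\cup\{\mathsf e\}$ and $O(\sqrt L)$ on
$\cX_2$. So $D_\star(1_x)$ is at most $L+O(1)$ on $\cX_1$, is $O(\sqrt L)$ on
$\cX_2$, and is zero at $\star$. By \eqref{f1} and \eqref{f3},
\begin{align}
D_\star(P)&\leq(1-b)L+O(\sqrt L),\label{x4}\\
e_s&\leq L+O(\sqrt L).\label{x5}
\end{align}
To bound $E_s(P)$, let $W\in\cW$ deliver the letters of $\cX_1$ intact and agree
with $Q$ on the other inputs. Then $D(W\|Q|P)\leq\ln(1/\gamma)$. Convexity of
the divergence over the three groups of inputs gives
$$D((PW)_\cY\|Q_\star)\leq P(\cX_1)L-gL+O(\sqrt L).$$
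Since $g\leq P(\cX_1)\leq1-b$, it follows that, for every $s$,
\begin{equation}\label{x6}
E_s(P)\leq(1-b-g)L+O(\sqrt L).
\end{equation}

The bounds \eqref{x1}, \eqref{x4}, and \eqref{x6} are affine in $(b,g)$. They
therefore hold for profiles, with $b$ and $g$ replaced by their averages. By
\eqref{x1} and \eqref{x2}, the constraint $I(\Lambda)\geq R$ implies
\begin{equation}\label{x7}
g+b/\rho\geq1-O(L^{-1/2}).
\end{equation}

Finally, take a maximizer in \eqref{formula}, and bound the minimum of the two
terms by their average with weights $1-\kappa$ and $\kappa$. Up to an error
$O(L^{-1/2})$,
\begin{align*}
\frac{\as(R)}L&\leq(1-\kappa)\delta(1-b)+\kappa\big(1-\delta(b+g)\big)\\
&=\kappa+\delta(1-\kappa-b-\kappa g).
\end{align*}
The definition of $\kappa$ ensures that $\kappa\geq1-\kappa$ and
$\rho\geq1-\kappa$. With \eqref{x7}, this gives
$$b+\kappa g\geq(1-\kappa)(g+b/\rho)\geq1-\kappa-O(L^{-1/2}).$$
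Hence $\as(R)\leq\kappa L+O(\sqrt L)$. Together with \eqref{x3},
$$\frac{\as(R)}{\alpha(R)}\leq\kappa+O\big((\ln q)^{-1/2}\big),$$
and the theorem follows on letting $q\to\infty$.
\hfill\IEEEQEDclosed

\section*{Concluding Remarks}

Chandar, Tchamkerten, and Wornell \cite{CTW} showed that, at high rates, the
data symbols must in general help to signal the presence of a codeword. Our
results show how far this conclusion extends to the design of the receiver. A
synchronizer that only finds a short marker and counts symbols within fields,
followed by an ordinary decoder, attains at least half of the optimal exponent
at every positive rate up to capacity. Using the code itself for synchronization
gains a factor of at most $\min\{2,C/(C-R)\}$, and suitable channels come
arbitrarily close to this gain.

Those channels have large alphabets. We have not determined the worst ratio for
alphabets of a fixed size, nor the exact value of $\alpha(R)$ within the interval
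\eqref{sandwich}.

\end{document}
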